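\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\dd}{\mathsf{d}}
\DeclareMathOperator{\bp}{bp}
\DeclareMathOperator{\DE}{DE}
\DeclareMathOperator{\emp}{emp}
\DeclareMathOperator{\corr}{corr}

\title{The Best Efficient Estimator Is a Fixed Point\\ of Belief Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Statistical physics predicts the accuracy attainable in a high-dimensional inference problem from the fixed points of belief propagation (BP). Other algorithms can outperform BP, as the sum-of-squares and Kikuchi hierarchies do for tensor PCA, so it is not evident that their accuracy should obey the same equations. We prove that the optimal accuracy does. For every runtime budget, up to polynomial factors, the best accuracy of \emph{any} algorithm within the budget is that of a BP fixed point. The result is unconditional. It holds for exchangeable graphical models with a finite alphabet, bounded arity and bounded information per variable. These include spiked matrices and tensors, block models, and planted constraint satisfaction problems.

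In the spiked models, the optimal polynomial-time overlap therefore solves the state evolution equation of approximate message passing (AMP). For all but countably many signal strengths it is a local minimum of the Bethe free energy. When there are two local minima this gives a dichotomy: either AMP is optimal in polynomial time, or polynomial-time algorithms come arbitrarily close to the Bayes-optimal overlap.

The main ingredient is a black-box reduction that runs BP \emph{backward}. It carries an estimator up a free energy barrier, in the region where ordinary BP iterations would make it worse.
\end{abstract}

\section{Introduction}

The cavity method of statistical physics describes a Bayesian inference problem through a self-consistent equation, whose solutions are the fixed points of belief propagation (BP) or of approximate message passing (AMP). Often there are several solutions. Message passing reaches one of them, the Bayes-optimal estimator corresponds to another, and a free energy barrier lies between the two. The barrier is commonly read as a sign of computational hardness \cite{DKMZ11,LKZ17}.

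Tensor PCA shows that this reading needs care. There AMP fails at signal strengths where sum-of-squares (SOS) succeeds \cite{RM14,HSS15}. Wein, El Alaoui and Moore \cite{WEM19} showed that spectral methods derived from the higher-order Kikuchi free energies match SOS, and their bounds have since been sharpened \cite{KX25,SH26}. Behind their work is a broader question: do statistical physics and SOS predict the same performance across a large class of problems? They also noted that efficient recovery in tensor PCA is all-or-nothing, and contrasted this with the matrix case, where the optimal correlation is a nontrivial constant.

We study that constant, in the regime where each variable receives a bounded amount of information. One might expect that successive levels of the Kikuchi or SOS hierarchy each improve a little on AMP, so that the best polynomial-time accuracy lies somewhere on the slope of the barrier. It would then be a number that the cavity method does not see.

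We prove that this cannot happen. Given any algorithm as a black box, we construct another that is at least as informative, is slower by a polynomial factor, and whose beliefs approximately satisfy the cavity equations. Hence the optimal accuracy within any runtime budget is that of a BP fixed point. The statement also covers algorithms that make predictions about $r$-tuples of variables, as the Kikuchi and SOS hierarchies do. Additional computation can change which fixed point is reached, but it cannot produce an optimum between two of them.

For spiked matrices and tensors, the theorem typically leaves two candidates for the optimal polynomial-time overlap. Improving on AMP by an arbitrarily small constant is then as hard as closing the whole statistical-computational gap. Equivalently, the conjecture that AMP is exactly optimal follows from the apparently much weaker conjecture that some gap exists.

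We do not determine which fixed point is selected. In particular we prove no unconditional lower bound on runtime, and we do not settle the conjecture of \cite{WEM19} that the two hierarchies give the optimal runtime tradeoff.

\paragraph{Related work.}
Without a limit on computation, results of this type are known. Montanari \cite{Mon08} showed that posterior marginals in sparse models satisfy the BP equations after a small perturbation, and the replica formulas identify the relevant fixed point in many models \cite{CKPZ18,LM19,LML17}. Those arguments use the true posterior, which an efficient algorithm does not have. With limited computation, AMP is known to be optimal among first-order methods \cite{CMW20} and among constant-degree polynomials \cite{MW25}. Both results restrict the form of the algorithm.

Closest in spirit are self-reductions for planted clique \cite{HS24,NR25} and the recent theorem of Nagda and Wein \cite{NW26}. They show that a test beating the best linear spectral statistic in the spiked Wigner model can be boosted to strong detection. That work concerns testing and uses the low-degree likelihood ratio. Ours concerns estimation, and allows any number of nontrivial fixed points.

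We borrow two standard ideas. Lemma~\ref{lem:reg} is a version of weak regularity for tensors \cite{FK99,FKKV05}. The final step is an energy increment over a class of algorithms, as in \cite{TTV09,HKRR18}.

\section{Preliminaries and Prior Work}

\subsection{Notation}

Asymptotic notation refers to $n\to\infty$, and $C$ denotes constants that depend only on the model. Let $\Sigma$ be a finite alphabet and $\Delta\subset\RR^\Sigma$ its probability simplex, with the Euclidean norm. For an array $b=(b_j)_{j\in V}$ we write $\|b\|_V^2=|V|^{-1}\sum_j\|b_j\|^2$, and $\emp(b)$ for the empirical distribution of its entries. Probability measures on $\Delta$ form a compact space under the Wasserstein-$1$ distance $W$. The squared Hellinger distance $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ is jointly convex, is subadditive over products, and satisfies $\|P-Q\|_1\le 2H(P,Q)$.

Algorithms are randomized, use real arithmetic, and have worst-case runtime bounds. Fix a nondecreasing \emph{budget} $\tau(n)\ge1$. An algorithm is \emph{efficient} if it runs in time $\tau(n)\,n^{O(1)}$. Taking $\tau=1$ gives polynomial time.

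\subsection{The Model}

Fix an arity $p$ and a prior $\pi$ on $\Sigma$. For each $n$ and each $a\le p$, let $P_{n,a}(\cdot\mid\sigma)$, $\sigma\in\Sigma^a$, be a channel. An \emph{instance} on a vertex set $V\subseteq[n]$ has hidden labels $(x_j)_{j\in V}$ drawn i.i.d.\ from $\pi$, and conditionally independent observations
\[
Y_E\sim P_{n,|E|}(\cdot\mid x_E),\qquad E\subseteq V,\quad 1\le|E|\le p.
\]
The \emph{size-$n$ model} is the case $V=[n]$. We write $e_j\in\Delta$ for the indicator vector of $x_j$. We assume that the channels can be sampled, and their likelihood ratios evaluated, in polynomial time. We also assume the following.

\begin{itemize}
\item \emph{Exchangeability.} The group $S_a$ acts on the output space of $P_{n,a}$, and permuting $\sigma$ has the same effect as acting on the output. Thus renaming the vertices preserves the model.
\item \emph{Bounded information.} $H^2\big(P_{n,a}(\cdot\mid\sigma),P_{n,a}(\cdot\mid\sigma')\big)\le Cn^{1-a}$ for all $\sigma,\sigma'$.
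\end{itemize}

Let $Q_E$ be the uniform average of $P_{n,|E|}(\cdot\mid\sigma)$ over $\sigma$, and let $1+h_E(\sigma)$ be the density of $P_{n,|E|}(\cdot\mid\sigma)$ with respect to $Q_E$. This density is at most $|\Sigma|^p$, so the $\chi^2$ and squared Hellinger distances to $Q_E$ are comparable. Therefore
\begin{equation}\label{eq:h}
\EE_{Q_E}h_E(\sigma)=0,\qquad \EE_{Q_E}h_E(\sigma)^2\le Cn^{1-|E|}.
\end{equation}

\paragraph{Spiked models.} Let $\Sigma\subset\RR$ with $\EE_\pi\xi^2=1$, and write $x^E=\prod_{j\in E}x_j$. For $|E|=a$ we observe
\begin{equation}\label{eq:spiked}
Y_E=\sqrt{(a-1)!\,\lambda_a\,n^{1-a}}\;x^E+G_E,\qquad G_E\sim\mathcal N(0,1),
\end{equation}
where the $\lambda_a\ge0$ are constants and $\lambda_a>0$ for some $a\ge2$. The \emph{pure} model has $\lambda_p=\lambda$ and all other $\lambda_a=0$. It is the spiked Wigner model when $p=2$, and tensor PCA at the information-theoretic scale when $p\ge3$.

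\paragraph{Sparse models.} There are finitely many clause types. A clause of a given type appears on a set $E$ independently with probability $n^{1-|E|}w(x_E)$, where the function $w\ge0$ depends on the type. This includes block models, planted coloring, planted SAT, and noisy or noiseless XOR at constant density.

\subsection{Belief Propagation}

Let $i$ be a root vertex, let $U$ be a set of at most $n$ other vertices, and let $b\in\Delta^U$. Define an experiment $\PP_b$ as follows. Draw the root label $\xi\sim\pi$. For each $E$ with $i\in E\subseteq U\cup\{i\}$ and $|E|\le p$, draw labels $\sigma_j\sim b_j$ for $j\in E\setminus\{i\}$, \emph{afresh for each $E$}, and then draw $Y_E$ from the channel. The posterior law of $\xi$ is the \emph{BP update}
\[
\bp_i(b)(\xi)\;\propto\;\pi(\xi)\prod_{E\ni i}\big(1+h_E(\xi,b)\big),
\qquad
h_E(\xi,b):=\sum_{\sigma}h_E(\xi,\sigma)\prod_{j\in E\setminus\{i\}}b_j(\sigma_j).
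\]
It is a function of the observations at $i$, and we set it to $\pi$ if the normalization vanishes. Its law under $\PP_b$ is the \emph{density evolution} $\DE_n(b)$. Note that $\PP_e$ is the true law of $x_i$ and the observations at $i$, given $x_U$ and the observations inside $U$.

\begin{definition}
The model is \emph{regular} if the following hold.
\begin{enumerate}
\item[(R1)] Deleting a vertex from the size-$n$ model gives a law of labels and observations within $o(1)$ of the size-$(n-1)$ model in total variation.
\item[(R2)] There is a continuous map $\DE$ such that $\DE_n(b)\to\DE(\mu)$ whenever $|U|/n\to1$ and $\emp(b)\to\mu$.
\end{enumerate}
A \emph{BP fixed point} is a solution of $\mu=\DE(\mu)$.
\end{definition}

Both families above are regular. Replacing $n$ by $n-1$ moves a channel of arity $a$ by $O(n^{-1-a})$ in $H^2$, which gives (R1). In a sparse model the clauses at the root converge to a Poisson process, and the absent clauses contribute a convergent factor to $\bp_i$. So $\DE$ is the usual recursion on a Poisson tree.

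In a spiked model, each $Y_E$ with $|E|=a\ge2$ is, given $\xi$, a mixture of Gaussians under $\PP_b$. Its $\chi^2$ distance from the unit-variance Gaussian with the same mean is $O(n^{2-2a})$, and these errors sum to $o(1)$. Hence $\DE(\mu)$ is the law of the posterior of $\xi$ given $\sqrt s\,\xi+G$, where $G\sim\mathcal N(0,1)$ and
\[
s=\sum_a\lambda_a\,q(\mu)^{a-1},\qquad q(\mu):=\int\Big(\sum_\sigma\sigma\, b(\sigma)\Big)^2d\mu(b).
\]
At a fixed point, $q=q(\mu)$ solves the \emph{state evolution equation}
\begin{equation}\label{eq:se}
q=F\Big(\sum_a\lambda_aq^{a-1}\Big),\qquad F(s):=\EE\Big[\EE\big[\xi\mid\sqrt s\,\xi+G\big]^2\Big].
\end{equation}
For the pure model, the Bethe (or replica-symmetric) free energy is
\begin{equation}\label{eq:phi}
\Phi(q)=\frac{p-1}{2p}\lambda q^p-\frac12\int_0^{\lambda q^{p-1}}F(s)\,ds,
\qquad
\Phi'(q)=\frac{p-1}{2}\lambda q^{p-2}\big(q-F(\lambda q^{p-1})\big).
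\end{equation}
For generic $\lambda$, its global minimizer $q_{\rm Bayes}$ is the Bayes-optimal overlap, while suitably initialized AMP reaches its smallest local minimizer $q_{\rm AMP}$ \cite{LM19,LML17,MV21}. The two can differ for sparse priors and for tensors \cite{LKZ17,LML17}.

\subsection{Boosting}

Known methods for improving an estimator run message passing forward from it. Examples are the tensor power step of \cite{RM14} and \cite[Section~2.5]{WEM19}, and the local BP step of \cite{MNS16}. They need a starting point in the basin of the desired fixed point. Just above $q_{\rm AMP}$ we have $F(\lambda q^{p-1})<q$, so forward iteration erases a small gain over AMP.

\section{Main Results}

It is convenient to let algorithms output partitions. A \emph{coloring algorithm} assigns to each vertex one of $L$ colors, where $L$ does not depend on $n$. The \emph{beliefs} of a coloring $c$ are
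\[
b_j:=\text{the average of $e_{j'}$ over the vertices $j'$ with $c_{j'}=c_j$}.
\]
Thus $b_j$ is the distribution of the true labels in the class of $j$. The algorithm is not given these $L$ distributions, although a bounded number of revealed labels would suffice to estimate them.

\begin{theorem}\label{thm:main}
Fix a model, a coloring algorithm $A$, and $\epsilon>0$. There are a constant $T$ and a polynomial-time algorithm with oracle access to $A$ that behaves as follows. Given a size-$n$ instance, it outputs a set $V$ of at least $n-T$ vertices and a coloring $c$ of $V$. For each $i\in V$ it also outputs a coloring $c^{(i)}$ of $V\setminus\{i\}$, computed only from the observations inside $V\setminus\{i\}$. All these colorings use a bounded number of colors. Let $b$ and $b^{(i)}$ be their beliefs. For large $n$, the following hold with probability at least $1-\epsilon$.
\begin{enumerate}
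\item[(a)] \emph{(Refinement.)} The coloring $c$ refines the output of a run of $A$ on a set $V_0\subseteq V$ of $n-T$ vertices, chosen independently of the instance.
\item[(b)] \emph{(Cavity equations.)} With $\bp_i$ evaluated on the actual observations inside $V$,
\[
\frac1{|V|}\sum_{i\in V}\Big(\big\|b_i-\bp_i(b^{(i)})\big\|^2+\big\|b-b^{(i)}\big\|^2_{V\setminus\{i\}}\Big)\le\epsilon.
\]
\item[(c)] \emph{(Fixed point.)} $W\big(\emp(b),\DE_n(b)\big)\le\epsilon$.
\end{enumerate}
\end{theorem}

Nothing is assumed about $A$. It need not be stable, symmetric, or of low degree.

We next describe optimal performance. Fix $r\ge1$, a finite action set $\mathcal A$, and a loss $\ell:\Sigma^r\times\mathcal A\to[0,1]$. A \emph{prediction} assigns an action $\alpha(J)$ to every $J\in[n]^r$, and its loss is the average of $\ell(x_J,\alpha(J))$. We let an algorithm output a list of predictions of bounded length, and score it by the best one. This accounts for global ambiguities such as the names of communities. Let $R^*$ be the infimum of the numbers $\rho$ for which some efficient algorithm has $\liminf_n\PP(\text{score}\le\rho)>1/2$. The risk of independent beliefs drawn from $\mu$ is
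\[
R(\mu):=\int\min_{\alpha\in\mathcal A}\sum_{\sigma\in\Sigma^r}\ell(\sigma,\alpha)\prod_{u=1}^rb_u(\sigma_u)\;d\mu(b_1)\cdots d\mu(b_r).
\]

\begin{theorem}\label{thm:risk}
For every regular model, every budget and every loss, $R^*=R(\mu)$ for some BP fixed point $\mu$.
\end{theorem}

For spiked models no list is needed. Put $\corr(\hat x,x)=|\langle\hat x,x\rangle|/(\|\hat x\|\|x\|)$. Let $q^*$ be the supremum of the numbers $q$ for which some efficient estimator $\hat x\in\RR^n$ has $\liminf_n\PP(\corr(\hat x,x)^2\ge q)>1/2$.

\begin{theorem}\label{thm:spiked}
For every spiked model \eqref{eq:spiked} and every budget, $q^*$ solves the state evolution equation \eqref{eq:se}.
\end{theorem}

\begin{corollary}\label{cor:local}
Fix the prior, the order $p\ge2$ and the budget. For all but countably many $\lambda$, the optimal overlap $q^*$ in the pure model is a local minimizer of $\Phi$. In particular, if at such a $\lambda$ the only local minimizers are $q_{\rm AMP}<q_{\rm Bayes}$, then
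\[
q^*>q_{\rm AMP}\quad\Longrightarrow\quad q^*=q_{\rm Bayes}.
\]
\end{corollary}

When $q_{\rm AMP}=0$, this says that efficient weak recovery implies efficient optimal recovery.

\begin{remark}
The same proofs work with any success probability in $(0,1)$ in place of $1/2$. The exponent of the polynomial overhead depends on the accuracy required. One cannot strengthen Theorem~\ref{thm:risk} to say that $\mu$ is the fixed point found by BP. In noiseless $3$-XOR at large constant density, BP stays at the trivial fixed point, while Gaussian elimination recovers most labels.
\end{remark}

\section{Motivating the Reduction}

This section is informal and is not used in the proofs. Take the spiked Wigner model, and suppose $A$ attains an overlap $q$ with $F(\lambda q)<q$. Then $A$ estimates a typical coordinate better than BP could from estimates of the same quality on the other coordinates. This suggests that $A$ knows more about those coordinates than it reports. We try to extract that knowledge.

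Fix all the data outside row and column $i$. The estimate of $x_i$ is then a function of row $i$, which is a Gaussian vector with mean $\sqrt{\lambda/n}\,x_i\,x$. This mean has bounded length. So the expected output is close to a polynomial of bounded degree in $x/\sqrt n$. We can measure its coefficients by calling $A$ with row $i$ replaced by pure noise, which requires no knowledge of $x$.

These coefficient tensors play the role of the higher-order beliefs in the Kikuchi hierarchy. They have bounded Frobenius norm, and so they see $x$ essentially through its projection on a computable subspace of bounded dimension. Suppose this projection has squared length $q^\circ n$. Then $A$ does no better than an observer of a scalar channel of strength $\lambda q^\circ$, which means that
\[
q\le F(\lambda q^\circ).
\]
Since $F$ is increasing and $F(\lambda q)<q$, it follows that $q^\circ>q$.

We have inverted one step of state evolution. The inverse step gains when $F(\lambda q)<q$, and the ordinary step gains when $F(\lambda q)>q$. Progress can therefore stop only at a fixed point.

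\section{Analysis of the Reduction}

Throughout this section the channels are those of size $n$, and every vertex set on which an algorithm runs has $n-O(1)$ elements. We compare laws on $\Delta$ using
\[
\En(\mu):=\int\|b\|^2d\mu(b),\qquad
\dd(\mu,\nu):=\sup\Big\{\int g\,d\mu-\int g\,d\nu\;:\;g\text{ convex and $1$-Lipschitz}\Big\}.
\]
The quantity $\dd(\mu,\nu)$ measures how far $\nu$ is from being at least as informative as $\mu$. It satisfies the triangle inequality, as well as $0\le\dd\le W\le\sqrt2$ and $\En(\mu)-\En(\nu)\le2\dd(\mu,\nu)$.

The beliefs $b$ of a coloring are the orthogonal projection of $e$ onto the arrays that are constant on classes. In particular $\|e-b\|_V^2=1-\En(\emp(b))$.

\subsection{Properties of Density Evolution}

\begin{lemma}\label{lem:compact}
For each $\epsilon>0$ there is $\epsilon'>0$ such that $\dd(\mu,\nu)\le\epsilon'$ and $\En(\nu)-\En(\mu)\le\epsilon'$ imply $W(\mu,\nu)\le\epsilon$.
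\end{lemma}
\begin{proof}
By compactness it suffices to show that $\dd(\mu,\nu)=0$ and $\En(\nu)\le\En(\mu)$ imply $\mu=\nu$. For smooth $g$ and small $\kappa>0$, both functions $\|b\|^2\pm\kappa g(b)$ are convex on $\Delta$. Integrating them gives $\int g\,d\mu=\int g\,d\nu$.
\end{proof}

If $P$ is the law of a pair $(\xi,Z)$ with $\xi\in\Sigma$, its \emph{profile} is the law of the posterior $P(\cdot\mid Z)\in\Delta$. Thus $\DE_n(b)$ is the profile of $\PP_b$. For the beliefs $b$ of a coloring, $\emp(b)$ is the profile of the empirical law of the pairs $(x_j,c_j)$.

\begin{lemma}\label{lem:post}
Let $P,P'$ have posterior maps $\beta,\beta'$. Then $\EE_P\|\beta(Z)-\beta'(Z)\|\le2\|P-P'\|_1$, and the two profiles are within $3\|P-P'\|_1$ in $W$.
\end{lemma}
\begin{proof}
In terms of densities,
\[
\sum_\xi|P(\xi,z)-P(z)\beta'(z)(\xi)|\le\sum_\xi|P(\xi,z)-P'(\xi,z)|+|P(z)-P'(z)|.
\]
Integrating gives the first claim. Changing the law of $Z$ from $P$ to $P'$ then costs at most $\|P-P'\|_1$ in $W$.
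\end{proof}

\begin{lemma}\label{lem:cont}
For $b,b'\in\Delta^U$, both $\|\PP_b-\PP_{b'}\|_1$ and $W(\DE_n(b),\DE_n(b'))$ are at most $C\|b-b'\|_U^{1/2}$. Deleting $k$ vertices from $U$ changes $\DE_n(b)$ by at most $C\sqrt{k/n}$ in $W$.
\end{lemma}
\begin{proof}
Fix $\xi$, and couple the labels drawn for a set $E$ of size $a$. By joint convexity, the two laws of $Y_E$ have $H^2\le Cn^{1-a}\sum_{j\in E\setminus\{i\}}\|b_j-b'_j\|$. Each $j$ lies in $O(n^{a-2})$ such sets, so the total is at most $C\|b-b'\|_U$. Similarly, drawing $Y_E$ from $Q_E$ for the sets that meet the deleted vertices costs $O(k/n)$ in $H^2$, and makes those observations uninformative. Lemma~\ref{lem:post} gives the statements about $\DE_n$.
\end{proof}

The next lemma shows that a statistic which treats vertices of the same color alike cannot tell true labels from resampled ones. Related bounds for permutation mixtures appear in \cite{HN24}.

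\begin{lemma}\label{lem:avg}
Let $b'\in\Delta^U$, and let $b$ be obtained by averaging $b'$ over the classes of a coloring. Let $S$ be a function of the observations at the root that is invariant under color-preserving permutations of $U$. Then the laws of $(\xi,S)$ under $\PP_{b'}$ and $\PP_b$ are within $O(n^{-1/4})$ in total variation. Moreover $\dd(\DE_n(b),\DE_n(b'))=O(n^{-1/4})$.
\end{lemma}
\begin{proof}
Condition on $\xi$ and on $Y_{\{i\}}$, whose joint law does not depend on the beliefs. For $u\in\Delta^U$, the remaining observations have density $\mathcal L(u)=\prod_{E\ni i,\,|E|\ge2}(1+h_E(\xi,u))$ with respect to $Q=\prod_EQ_E$. Put $\Gamma(u,v)=\frac1n\sum_ju_jv_j^\top$. By \eqref{eq:h}, the inner products in $L^2(Q)$ satisfy
\[
\langle\mathcal L(u),\mathcal L(v)\rangle=\prod_E\big(1+\langle h_E(\xi,u),h_E(\xi,v)\rangle\big)
=\exp\Big(\sum_E\langle h_E(\xi,u),h_E(\xi,v)\rangle\Big)+O(1/n).
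\]
By exchangeability the sum is a polynomial in $\Gamma(u,v)$ with bounded degree and coefficients, up to an error $O(1/n)$ from repeated indices. Thus $\langle\mathcal L(u),\mathcal L(v)\rangle=\Psi(\Gamma(u,v))+O(1/n)$ for a $C$-Lipschitz function $\Psi$.

Let $u,v$ be independent uniformly random rearrangements of $b'$ within the classes. Then $\Gamma(u,b)=\Gamma(b,b)$. Also $\Gamma(u,v)$ has mean $\Gamma(b,b)$, and each of its entries has variance $O(1/n)$, because a class of size $m$ contributes $O(m/n^2)$ independently of the other classes. Therefore
\[
\|\EE_u\mathcal L(u)-\mathcal L(b)\|^2_{L^2(Q)}=\EE\,\Psi(\Gamma(u,v))-\Psi(\Gamma(b,b))+O(1/n)=O(n^{-1/2}).
\]
By invariance, $S$ has the same law under every $\PP_u$ as under $\PP_{b'}$. This proves the first claim.

For the second, take $S=\bp_i(b)$. Under $\PP_b$ the profile of $(\xi,S)$ is $\DE_n(b)$. Let $\nu$ be its profile under $\PP_{b'}$. Then $W(\DE_n(b),\nu)=O(n^{-1/4})$ by Lemma~\ref{lem:post}, and $\dd(\nu,\DE_n(b'))=0$ by Jensen's inequality.
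\end{proof}

\subsection{From Tensors to Colorings}

Here we regard $e$ and $b$ as vectors in $\RR^{U\times\Sigma}$ with the unnormalized inner product. Each of $e$, $b$ and $e-b$ has length at most $\sqrt n$.

\begin{lemma}\label{lem:reg}
Fix $r,M$ and $\eta>0$. Given $\Theta\in(\RR^{U\times\Sigma})^{\otimes r}$ with $\|\Theta\|_F\le M$, one can compute in polynomial time a coloring of $U$ with a bounded number of colors and the following property. For every labeling $x$ and every refinement of the coloring, with beliefs $b$,
\[
n^{-r/2}\big|\langle\Theta,e^{\otimes r}\rangle-\langle\Theta,b^{\otimes r}\rangle\big|\le\eta.
\]
\end{lemma}
\begin{proof}
Let $\theta>0$ be small and put $w=(e-b)/\sqrt n$. For each mode $u\le r$, flatten $\Theta$ to a matrix $\Theta_u$ whose rows are indexed by that mode. It has at most $M^2/\theta^2$ left singular vectors $v=(v_j)_{j\in U}$ with singular value at least $\theta$.

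For each such $v$, define $v'$ as follows. If $\|\sqrt n\,v_j\|\le1/\theta$, round $\sqrt n\,v_j$ to a point $\sqrt n\,v'_j$ of a fixed finite $\theta$-net of the ball of radius $1/\theta$. Otherwise set $v'_j=0$. Color $j$ by the list of all these values $v'_j$.

In any refinement, $v'$ is constant on classes, so $\langle v',w\rangle=0$. The rounded blocks of $v-v'$ have total length at most $\theta$. The other blocks satisfy $\sum\|v_j\|\le\theta\sqrt n$, while $\|w_j\|\le\sqrt{2/n}$. Hence $|\langle v,w\rangle|\le3\theta$, and so $\|\Theta_u^\top w\|\le\theta+3M\theta$. Replacing $e$ by $b$ one mode at a time bounds the error by $r(1+3M)\theta$.
\end{proof}

\subsection{The Backward Step}

\begin{proposition}\label{prop:back}
Let $A$ be a coloring algorithm for instances on $V$, and let $\delta>0$. There is a coloring algorithm $A^\circ$ for the same instances, running in polynomial time with oracle access to $A$, such that for large $n$
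\[
\EE\;\dd\big(\emp(b),\DE_n(b^\circ)\big)\le\delta.
\]
Here $b$ and $b^\circ$ are the beliefs of $A$ and $A^\circ$, run on the same instance with independent coins.
\end{proposition}

\begin{proof}
Suppose $A$ uses $L$ colors. Let $k$ be a large constant, let $K\subset V$ be a uniformly random set of size $k$, and put $U=V\setminus K$. Condition on $K$, on $x_U$, and on the observations inside $U$. Let $Z$ denote the remaining observations, let $\xi=x_K$, and let $\gamma\in[L]^K$ be the colors that $A$ gives to $K$.

For $u\in\Delta^U$, define a law $\PP^K_u$ of $(\xi,Z,\gamma)$. Run an independent copy of $\PP_u$ at each root $i\in K$, draw $Y_E$ from $Q_E$ whenever $|E\cap K|\ge2$, and run $A$ on the resulting input. The sets with $|E\cap K|\ge2$ account for $O(k^2/n)$ in $H^2$. So the true conditional law is within $o(1)$ of $\PP^K_e$ in total variation.

\medskip\noindent\emph{Step 1: a polynomial expansion.}
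Let $f_\gamma(Z)\in[0,1]$ be the probability that $A$ colors $K$ by $\gamma$. This function depends on the observations inside $U$, but not on $x_U$. Let $Q$ be the product of the $Q_E$ over the sets that meet $K$. Then
\begin{equation}\label{eq:expand}
\PP^K_u(\gamma\mid\xi)=\EE_Q\Big[f_\gamma\prod_{|E\cap K|=1}\big(1+h_E(\xi,u)\big)\Big]
=\sum_{\mathcal T}\EE_Q\Big[f_\gamma\prod_{E\in\mathcal T}h_E(\xi,u)\Big].
\end{equation}
Here $\mathcal T$ ranges over collections of sets with exactly one vertex in $K$, and $h_E$ uses the label of that vertex.

Products belonging to different collections are orthogonal in $L^2(Q)$. Also $\sum_E\EE_Qh_E(\xi,u)^2\le Ck$ by \eqref{eq:h}. The terms with $|\mathcal T|>D$ therefore contribute at most
\[
\Big(\sum_{s>D}(Ck)^s/s!\Big)^{1/2},
\]
which tends to zero as $D\to\infty$, uniformly in $u$ and $n$.

List the sets of each $\mathcal T$, and their vertices, in a fixed order. The \emph{shape} of $\mathcal T$ records the root and the size of each set. There are boundedly many shapes with $s\le D$ sets. For a given shape put $r=\sum_{E\in\mathcal T}(|E|-1)$. A collection of this shape is determined by the sequence $(j_1,\dots,j_r)$ of its vertices in $U$, listed with repetition. Define
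\[
\Theta\big((j_1,\sigma_1),\dots,(j_r,\sigma_r)\big):=n^{r/2}\,\EE_Q\Big[f_\gamma\prod_{E\in\mathcal T}h_E(\xi,\sigma_E)\Big],
\]
where $\sigma_E$ consists of the labels in the positions belonging to $E$. Set the entry to zero if the sequence is not the listing of a collection. The total contribution of this shape to \eqref{eq:expand} is exactly $n^{-r/2}\langle\Theta,u^{\otimes r}\rangle$.

For fixed $\sigma_1,\dots,\sigma_r$, the products in the last display are orthogonal and have squared norm at most $C^sn^{-r}$. Since $|f_\gamma|\le1$, Bessel's inequality gives $\|\Theta\|_F^2\le|\Sigma|^rC^s$. This bound does not depend on $n$.

\medskip\noindent\emph{Step 2: the algorithm $A^\circ$.}
Each entry of $\Theta$ is $n^{r/2}$ times the mean of a bounded random variable. That variable can be sampled by drawing $Z\sim Q$ and calling $A$ once. With polynomially many calls, $A^\circ$ estimates the tensors for all $\xi$, $\gamma$ and shapes to Frobenius error $\eta<1$, with probability $1-o(1)$. It replaces by zero any estimate whose norm exceeds the bound from Step~1 by more than $1$. It applies Lemma~\ref{lem:reg} to each estimate and outputs the common refinement, with one extra color for $K$.

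This procedure uses neither $x$ nor the actual value of $Z$. Condition also on its coins, so that $u^\circ:=b^\circ|_U$ is fixed. Choose $D$ large and then $\eta$ small, in terms of $k$, $L$ and $\delta$. When the estimates are accurate, Step~1 and Lemma~\ref{lem:reg} show that
\begin{equation}\label{eq:fool}
\text{the laws of $(\xi,\gamma)$ under $\PP^K_e$ and $\PP^K_{u^\circ}$ are within $\delta/10$ in $\|\cdot\|_1$.}
\end{equation}

\medskip\noindent\emph{Step 3: comparison with BP.}
Let $\rho$ be the empirical law of the pairs $(\xi_i,\gamma_i)$, $i\in K$, and let $\mu_K$ be its profile. We first work under $\PP^K_{u^\circ}$. There the vectors $\beta_i=\bp_i(u^\circ)$, $i\in K$, are i.i.d.\ with law $\DE_n(u^\circ)$. Given $Z$ and $\gamma$, the labels $\xi_i$ are independent with laws $\beta_i$. Put
\[
\rho'(\sigma,l):=\frac1k\sum_{i\in K}\mathbf 1\{\gamma_i=l\}\,\beta_i(\sigma).
\]
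Given $Z$ and $\gamma$, the entries of $\rho-\rho'$ have mean zero and total variance at most $1/k$. Hence $\EE\|\rho-\rho'\|_1\le\sqrt{L|\Sigma|/k}$.

The profile $\mu'$ of $\rho'$ is obtained by averaging the $\beta_i$ within color classes, so $\dd(\mu',\emp(\beta))=0$ by Jensen's inequality. Moreover, the empirical law of $k$ i.i.d.\ points of $\Delta$ converges to their common law in expected $W$ distance, uniformly over that law. By Lemma~\ref{lem:post}, for $k$ large in terms of $L$ and $\delta$,
\[
\EE\,\dd\big(\mu_K,\DE_n(u^\circ)\big)\le\delta/4\qquad\text{under }\PP^K_{u^\circ}.
\]
The integrand is a function of $(\xi,\gamma)$ and is at most $\sqrt2$. By \eqref{eq:fool}, its expectation under the true law is at most $\delta/2+o(1)$.

Now remove the conditioning. The set $K$ is independent of the instance and of the output of $A$. So $\rho$ is within $\sqrt{L|\Sigma|/k}$, in expected $\|\cdot\|_1$ distance, of the empirical law of labels and colors on all of $V$. By Lemma~\ref{lem:post}, $\EE\,W(\emp(b),\mu_K)\le\delta/4$ for large $k$. Finally $W(\DE_n(u^\circ),\DE_n(b^\circ))=o(1)$ by Lemma~\ref{lem:cont}. The triangle inequality completes the proof.
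\end{proof}

\subsection{The Forward Step}

\begin{proposition}\label{prop:forward}
For each $i\in V$, let $c^{(i)}$ be a coloring of $V\setminus\{i\}$ with at most $L$ colors, computed from the observations inside $V\setminus\{i\}$. Let $b^{(i)}$ be its beliefs and put $\beta_i=\bp_i(b^{(i)})$. Then
\begin{equation}\label{eq:fwd}
\EE\|e-\beta\|_V^2=1-\frac1{|V|}\sum_{i\in V}\EE\,\En\big(\DE_n(b^{(i)})\big)+o(1).
\end{equation}
Moreover, for every $\delta>0$ one can compute in polynomial time a coloring $c^+$ of $V$, with a bounded number of colors, that has the following property. For large $n$ there is an array $\tilde\beta\in\Delta^V$, constant on the classes of $c^+$, with $\EE\|\beta-\tilde\beta\|_V\le\delta$.
\end{proposition}
\begin{proof}
Condition on $c^{(i)}$ and on the labels outside $i$. Then $x_i$ and the observations at $i$ have law $\PP_e$, and $\beta_i$ is invariant under color-preserving permutations. By Lemma~\ref{lem:avg} we may compute $\EE\|e_i-\beta_i\|^2$ under $\PP_{b^{(i)}}$, up to $o(1)$. Under that law $\beta_i$ is the conditional mean of $e_i$, which gives \eqref{eq:fwd}.

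To construct $c^+$, sample $m$ vertices independently and uniformly from $V$. For each guess $\zeta\in\Sigma^m$ of their labels, estimate the label distribution of every class of $c^{(i)}$ from the sampled vertices in it, using $\pi$ for a class with no sample. Call the resulting array $\hat b^{(i),\zeta}$. Round $\bp_i(\hat b^{(i),\zeta})$ to a fixed finite $(\delta/2)$-net of $\Delta$. The color of $i$ is the list of these rounded vectors over all $\zeta$. Let $\tilde\beta_i$ be the entry of the list that belongs to the correct guess. The correct guess is the same for every $i$, so $\tilde\beta$ is constant on classes.

Fix $i$, which is missed by the sample with probability $1-o(1)$. Write $\hat b$ for the estimate from the correct guess. By Lemma~\ref{lem:post}, the average of $\|\hat b_j-b^{(i)}_j\|$ over $j$ has expectation at most $2\sqrt{L|\Sigma|/m}+o(1)$. Now condition as before, and also on a sample that misses $i$. Then $\|\bp_i(\hat b)-\beta_i\|$ is an invariant statistic. By Lemmas~\ref{lem:avg}, \ref{lem:post} and~\ref{lem:cont}, its conditional expectation is at most $C\|\hat b-b^{(i)}\|_{V\setminus\{i\}}^{1/2}+o(1)$. All these quantities are bounded, so a large constant $m$ gives the claim.
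\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $T$ be a large constant and put $\delta=1/T$. Let $A_0$ be $A$, acting on instances with $n-T$ vertices.

\begin{algorithm}[Refinement]\label{alg:refine}
For $t=1,\dots,T$, define $A_t$ on a set $V$ of $n-T+t$ vertices as follows.
\begin{enumerate}
\item For every $i\in V$, run $A_{t-1}$ on $V\setminus\{i\}$ to obtain $c^{(i)}$.
\item Choose $I\in V$ uniformly. Run the algorithm $A^\circ_{t-1}$ of Proposition~\ref{prop:back} on $V\setminus\{I\}$ to obtain $c^\circ$.
\item Compute $c^+$ from the colorings $c^{(i)}$, as in Proposition~\ref{prop:forward}.
\item Output the common refinement $c$ of $c^{(I)}$, $c^\circ$ and $c^+$, giving $I$ a color of its own.
\end{enumerate}
\end{algorithm}

By induction, each $A_t$ uses a bounded number of colors and runs in polynomial time with oracle access to $A$. The algorithm of the theorem chooses $t\in\{1,\dots,T\}$ uniformly and runs $A_t$ on $V=[n-T+t]$. Following the choices of $I$ down the recursion gives (a).

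In the rest of the proof, expectations include the choice of $t$, and the constants in $O(\cdot)$ depend only on the model. We take $n$ so large that all $o(1)$ terms are below $1/T$. Put $\mu=\emp(b)$ and $\nu=\DE_n(b)$.

\medskip\noindent\emph{A typical round changes little.}
Let $\En_t\in[0,1]$ be the expected value of $\En(\emp(\cdot))$ for the beliefs of $A_t$. On $V\setminus\{I\}$ the coloring $c$ refines $c^{(I)}$. So for fixed $t$, Pythagoras' theorem gives $\EE\|b-b^{(I)}\|^2_{V\setminus\{I\}}=\En_t-\En_{t-1}+o(1)$. These differences telescope, and averaging over $t$ yields
\begin{equation}\label{eq:small}
\EE\|b-b^{(I)}\|^2_{V\setminus\{I\}}=O(1/T).
\end{equation}

\medskip\noindent\emph{The BP update is at least as informative as $b$.}
Let $b^\circ$ be the beliefs of $c^\circ$. Then
\[
\dd(\mu,\nu)\le W\big(\mu,\emp(b^{(I)})\big)+\dd\big(\emp(b^{(I)}),\DE_n(b^\circ)\big)+\dd\big(\DE_n(b^\circ),\nu\big).
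\]
The first term is controlled by \eqref{eq:small} and the second by Proposition~\ref{prop:back}. Since $c$ refines $c^\circ$, the array $b^\circ$ is a class average of $b|_{V\setminus\{I\}}$. So the third term is $o(1)$ by Lemmas~\ref{lem:avg} and~\ref{lem:cont}. Thus
\begin{equation}\label{eq:dom}
\EE\,\dd(\mu,\nu)=O(T^{-1/2}).
\end{equation}

\medskip\noindent\emph{It is not more informative.}
The array $\tilde\beta$ of Proposition~\ref{prop:forward} is constant on the classes of $c$. Hence $\|e-\tilde\beta\|_V^2=1-\En(\mu)+\|b-\tilde\beta\|_V^2$. Replacing $\tilde\beta$ by $\beta$ gives
\[
\EE\|e-\beta\|_V^2=1-\EE\,\En(\mu)+\EE\|b-\beta\|_V^2+O(1/T).
\]
On the other hand, \eqref{eq:fwd}, Lemma~\ref{lem:cont} and \eqref{eq:small} give
\[
\EE\|e-\beta\|_V^2=1-\EE\,\En\big(\DE_n(b^{(I)})\big)+o(1)=1-\EE\,\En(\nu)+O(T^{-1/4}).
\]
Subtracting and using \eqref{eq:dom}, we obtain
\begin{equation}\label{eq:final}
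\EE\|b-\beta\|_V^2+\EE\big[\En(\nu)-\En(\mu)+2\dd(\mu,\nu)\big]=O(T^{-1/4}).
\end{equation}

Both integrands in \eqref{eq:final} are nonnegative. Markov's inequality, \eqref{eq:dom} and Lemma~\ref{lem:compact} now give (c) for large $T$.

The first term of (b) averages to $\|b-\beta\|_V^2$. For the second, \eqref{eq:small} and \eqref{eq:final} give $\EE\|b^{(I)}-\beta\|^2_{V\setminus\{I\}}=O(T^{-1/4})$. Given $t$, the index $I$ is independent of $\beta$ and of the family $(b^{(i)})_{i\in V}$. So the same bound holds for the average of $\|b^{(i)}-\beta\|^2_{V\setminus\{i\}}$ over $i$. By \eqref{eq:final} we may replace $\beta$ by $b$, and Markov's inequality gives (b). \qed

\section{Consequences for Optimal Algorithms}

Assume that the model is regular, and let $\mathcal F$ be the compact set of BP fixed points. By (R2) and compactness, for each $\eta>0$ there is $\epsilon>0$ such that, for large $n$, conclusion (c) puts $\emp(b)$ within $\eta$ of $\mathcal F$. By (R1), the run of $A$ in conclusion (a) has the guarantees of $A$ in the size-$(n-T)$ model, up to $o(1)$ in probability. Adding or removing $O(1)$ vertices changes the averages below by $o(1)$.

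\subsection{General Losses}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
The function $R$ is continuous, so $R(\mathcal F)$ is compact. Suppose its distance from $R^*$ is $5\eta>0$. Choose an efficient algorithm whose score is at most $R^*+\eta$ with probability at least $1/2+\kappa$ for large $n$, where $\kappa>0$.

For each prediction $\alpha$ on its list, form the tensor with entries $n^{-r/2}\ell(\sigma,\alpha(J))$. Its Frobenius norm is at most $|\Sigma|^{r/2}$. Let $A$ output the common refinement of the colorings given by Lemma~\ref{lem:reg}. For any refinement of this coloring, with beliefs $b$, the loss of $\alpha$ is at least
\[
n^{-r}\sum_J\sum_\sigma\ell(\sigma,\alpha(J))\prod_{u=1}^rb_{J_u}(\sigma_u)-\eta\;\ge\;R(\emp(b))-\eta.
\]
Apply Theorem~\ref{thm:main} to $A$ with small $\epsilon$. With probability at least $1/2+\kappa/2$, the resulting coloring has $R(\emp(b))\le R^*+2\eta+o(1)$, and $R(\emp(b))$ is within $\eta$ of $R(\mathcal F)$. Together these force $R(\emp(b))\le R^*-4\eta$.

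Now list all predictions that depend on a tuple only through its colors. This list has bounded length, and its best member has loss $R(\emp(b))+o(1)$. This contradicts the definition of $R^*$.
\end{proof}

\subsection{Spiked Matrices and Tensors}

\begin{proof}[Proof of Theorem~\ref{thm:spiked}]
For a coloring with beliefs $b$, let $m_j=\sum_\sigma\sigma\,b_j(\sigma)$. Then $m$ is the projection of $x$ onto the vectors that are constant on classes, and $q(\emp(b))=\|m\|_V^2$. Recall that $\|x\|^2/n\to1$ in probability. We first show that estimators and colorings can be converted into each other with arbitrarily small loss.

\emph{From an estimator to a coloring.} Normalize $\hat x$ to unit length, and apply Lemma~\ref{lem:reg} with $r=1$ and $\Theta(j,\sigma)=\hat x_j\sigma$. Every refinement satisfies $|\langle\hat x,x-m\rangle|\le\eta\sqrt n$. Hence $\|m\|_V\ge|\langle\hat x,x\rangle|/\sqrt n-\eta$.

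\emph{From a coloring to an estimator.} Hold out a constant number $k$ of vertices and run the coloring algorithm on the rest. By (R1) its guarantees are preserved. Consider the nonzero vectors that are constant on classes and take values in a fixed grid of mesh $\eta$ covering the range of $\Sigma$. Normalize them to unit length, and extend them by zero to the held-out vertices. The number of these candidates is bounded independently of $k$. By rounding $m$, one of them satisfies $|\langle u,x\rangle|/\sqrt n\ge\|m\|_V-2\eta-o(1)$.

To select a candidate, fix $a\ge2$ with $\lambda_a>0$. For each candidate $u$ and held-out vertex $i$, compute
\[
S_i=\sqrt{(a-1)!}\sum_{|J|=a-1}Y_{J\cup\{i\}}\,u^J,
\]
where $J$ avoids the held-out vertices. Given $x$ and $u$, the $S_i$ are independent Gaussians with means $\sqrt{\lambda_a}\,x_i(\langle u,x\rangle/\sqrt n)^{a-1}+O(1/n)$ and a known variance $v_u\le1$. The held-out labels are i.i.d.\ and independent of $u$ and $\langle u,x\rangle$. Therefore $k^{-1}\sum_iS_i^2-v_u$ estimates $\lambda_a(\langle u,x\rangle^2/n)^{a-1}$ with mean squared error $O(1/k)+o(1)$. Output the candidate with the largest estimate. For large $k$ its correlation is within $\eta$ of the best candidate's, with probability at least $1-\eta$.

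Now suppose that $q^*$ is at distance $5\eta'>0$ from the closed set of solutions of \eqref{eq:se}. Take an efficient estimator with squared correlation at least $q^*-\eta'$, with probability at least $1/2+\kappa$. Convert it to a coloring and apply Theorem~\ref{thm:main}, taking all error parameters small. With probability at least $1/2+\kappa/2$, the number $q(\emp(b))$ is at least $q^*-2\eta'$ and is within $\eta'$ of a solution of \eqref{eq:se}. It is then at least $q^*+4\eta'$. Converting back gives an efficient estimator with squared correlation at least $q^*+3\eta'$, with probability at least $1/2+\kappa/4$. This contradicts the definition of $q^*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
The function $q^*(\lambda)$ is nondecreasing, because an algorithm can add noise to its input. First consider the values of $\lambda>0$ with $q^*(\lambda)>0$. On this set $s^*(\lambda)=\lambda q^*(\lambda)^{p-1}$ is strictly increasing. By Theorem~\ref{thm:spiked},
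\[
\Lambda(s^*(\lambda))=\lambda,\qquad\text{where }\Lambda(s):=s/F(s)^{p-1}.
\]
For a bounded prior, $F$ is positive and real analytic on $(0,\infty)$ \cite{GWSV11}. So $\Lambda$ is analytic, and it is not constant since $\Lambda(s)\ge s$. The set $\{\Lambda'\le0\}$ is thus a countable union of intervals and points, on each of which $\Lambda$ is nonincreasing. Each of them contains $s^*(\lambda)$ for at most one $\lambda$. For every other $\lambda$ we have $\Lambda'(s^*)>0$, that is, $(p-1)s^*F'(s^*)<F(s^*)$. This says that the map $q\mapsto F(\lambda q^{p-1})$ has derivative less than $1$ at $q^*$. By \eqref{eq:phi}, $q^*$ is a local minimizer of $\Phi$.

If $q^*(\lambda)=0$, then Theorem~\ref{thm:spiked} gives $F(0)=0$. So the prior is centered and $F(s)=s+o(s)$ as $s\to0$. By \eqref{eq:phi}, zero is a local minimizer on $[0,1]$ when $p\ge3$, and also when $p=2$ and $\lambda<1$. The case $p=2$, $\lambda>1$ does not arise, because the leading eigenvector then has positive correlation with $x$ \cite{BN11}.
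\end{proof}

\section{Conclusion}

We have shown that the cavity equations govern optimal inference under every runtime budget, in models with bounded information per variable. This gives one precise sense in which statistical physics, SOS and the Kikuchi hierarchy agree. Whatever the two hierarchies achieve can be refined, at polynomial cost, to a fixed point of ordinary belief propagation.

What remains is the discrete question of which fixed point a given budget can reach. The conjecture of \cite{WEM19} predicts that the Kikuchi and SOS hierarchies answer it optimally. It would also be interesting to extend the backward step to continuous priors and to factors of unbounded arity, as in compressed sensing and phase retrieval, and to make the exponent of its overhead independent of the accuracy.

\end{document}
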